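\documentclass[twoside,11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\var}{{\rm Var}\,}
\newcommand{\mse}{{\rm mse}\,}
\newcommand{\bias}{{\rm bias}\,}
\newtheorem{res}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newenvironment{proof}[1]{\noindent{\bf Proof of {#1}:}}{\hfill $\square$ \par\medskip}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf Infill asymptotics and optimal bandwidth selection
for Abramson estimators under arbitrary interaction}\\[.3in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
Abramson's estimator of a spatial intensity function is known to have an
optimal bandwidth of order $n^{-1/(d+8)}$ if $n$ independent patterns with
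bounded pair correlation are superposed and the weights are computed from the
true intensity. We dispense with the independence, the bound on the pair
correlation and the knowledge of the intensity. Given a smoothness bound, we
select weights and bandwidth from a single pattern and prove an oracle
inequality, without logarithmic loss, that holds for every point process.
A matching pointwise minimax lower bound is given. If the structure factor
behaves like $|k|^\alpha$ at the origin, the optimal Abramson bandwidth is of
order $n^{-(d+\alpha)/(d(d+\alpha+8))}$, and the selector attains the
corresponding rate without knowing $\alpha$.\\[0.1in]
{\em Keywords \& Phrases:} Adaptive kernel estimator; Bandwidth selection;
Hyperuniformity; Infill asymptotics; Minimax risk; Point process.
}
\end{quote}

\section{Introduction}

Kernel smoothing \cite{Digg85} is the standard way to turn a point pattern
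into a map of its intensity. Let $W\subset\oR^d$ be non-empty, bounded and
open, and let $Y_n$ be a point process on $W$ with intensity function
$n\lambda$, where $n$ is known. Write $b(x,t)$ for the closed ball with centre
$x$ and radius $t$. Let $\kappa$ be the Beta kernel with parameter
$\gamma\geq0$, the probability density proportional to $(1-|u|^2)^\gamma$ on
$b(0,1)$. For a positive weight function $w$, consider
\begin{equation}\label{e:est}
\tilde\lambda(x;h,w)=\frac{1}{nh^d}\sum_{y\in Y_n}
G\left(\frac{y-x}{h},w(y)\right),\qquad
G(u,v)=v^{-d/2}\kappa\left(\frac{u}{\sqrt v}\right).
\end{equation}
The point $y$ thus receives the bandwidth $h\sqrt{w(y)}$. The estimator is
non-negative and its integral over $\oR^d$ is $Y_n(W)/n$. Abramson's square
root law \cite{Abra82} is the choice $w\propto1/\lambda$.

Van Lieshout \cite[Theorem~3 and Corollary~2]{Lies19}, see also
\cite{Lies21}, studied (\ref{e:est}) at a point $x_0$ for
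$w=\lambda(x_0)/\lambda$ and $\gamma>5$. In that work $\lambda$ has five
derivatives and $Y_n$ is the union of $n$ independent copies of a process with
bounded pair correlation function. The optimal bandwidth is then of order
$n^{-1/(d+8)}$ and the mean squared error of order $n^{-8/(d+8)}$. For
densities, the general bias expansion is due to McKay \cite{McKa93} and Jones,
McKay and Hu \cite{JMH94}, who also reduced the bias on the line to order
$h^6$. Following Hall and Marron \cite{HallMarr88}, Gin\'e and Sang
\cite{GineSang} obtained optimal rates with estimated weights, for four
derivatives in $\oR^d$ and six in $\oR$. These rates all rest on independent
sampling. The selectors in \cite{CronLies18,Lies24} apply to a single pattern
with interaction, but we know of no risk bounds for them.

Superposition dilutes interaction: it replaces a pair correlation function $g$
by $1+(g-1)/n$. Our purpose is to find out what (\ref{e:est}) can achieve when
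the interaction is neither diluted nor known. The main result,
Theorem~\ref{T:main}, makes no assumption on the dependence between the
points, and Theorem~\ref{T:lower} is its converse.

We proceed in two stages. Section~\ref{S:known} keeps the true weights. It
identifies the exact condition under which the leading variance term of
\cite{Lies19} is valid and shows how lasting interaction changes the optimal
bandwidth. In Section~\ref{S:data} the weights and the bandwidth are computed
from the pattern. Section~\ref{S:proofs} contains the proofs.

\section{Infill asymptotics with known weights}
\label{S:known}

Two models will serve as examples. In the {\em superposition model}, $Y_n$ is
the union of $n$ independent copies of a simple point process $\Phi$ on $W$
with intensity function $\lambda$.

In the {\em transformation model} (cf.\ \cite{JensNiel00}) there is only one
copy. Let $X$ be a stationary point process on $\oR^d$ of unit intensity with
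structure factor $S$, that is,
\[
\var\sum_{z\in X}\phi(z)=(2\pi)^{-d}\int|\cF\phi(k)|^2S(k)\,dk,\qquad
\cF\phi(k)=\int e^{-{\rm i}k\cdot z}\phi(z)\,dz,
\]
for bounded measurable $\phi$ with compact support. Assume that $S$ is bounded
outside each neighbourhood of the origin and that $S(k)\sim S_0|k|^\alpha$ as
$k\to0$, where $S_0>0$ and $\alpha>-d$. Put $j=\max(0,\lceil\alpha/2\rceil)$.
Let $F$ be a $C^{j+1}$ diffeomorphism of $W$ onto an open set whose Jacobian
matrix satisfies $|\det F'|=\lambda$, and set
\[
Y_n=\{y\in W:n^{1/d}F(y)\in X\}.
\]
Negative $\alpha$ means long range clustering, and positive $\alpha$ is known
as hyperuniformity \cite{TorqStil03}. The sine process has $d=\alpha=1$ and
the Ginibre process $d=\alpha=2$.

Write $\Delta$ for the Laplacian, $Q=\int\kappa^2$ and
$a_k=\int u_1^{2k}\kappa(u)\,du/(2k)!$. In particular,
$1/a_2=8(d+2\gamma+2)(d+2\gamma+4)$ by \cite[Lemma~2]{Lies19}. The next
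theorem is proved in Section~\ref{S:proofs-known}.

\begin{thm}\label{T:known}
Let $\lambda$ be bounded, bounded away from zero, and four times continuously
differentiable near $x_0\in W$. Let $\gamma\geq0$, $h_n\to0$,
$nh_n^d\to\infty$ and
$\tilde\lambda(x_0)=\tilde\lambda(x_0;h_n,\lambda(x_0)/\lambda)$.
\begin{enumerate}
\item For any $Y_n$, $\bias\tilde\lambda(x_0)=Bh_n^4+o(h_n^4)$ with
$B=a_2\lambda(x_0)^2\Delta^2(1/\lambda)(x_0)$.
\item In the superposition model with $\EE\Phi(W)^2<\infty$, one has
$\var\tilde\lambda(x_0)\sim\lambda(x_0)Q/(nh_n^d)$ for all such sequences
$h_n$ if and only if
\begin{equation}\label{e:cond}
\EE\left[\Phi(b(x_0,h))\{\Phi(b(x_0,h))-1\}\right]=o(h^d),\qquad h\to0.
\end{equation}
This condition always holds for almost every $x_0$. It holds for every $x_0$
if $\Phi$ has a pair correlation function in $L^2(W\times W)$, and the
exponent $2$ cannot be lowered.
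\item In the transformation model, with $\gamma>j$ if $j\geq1$,
\[
\var\tilde\lambda(x_0)\sim\frac{\lambda(x_0)Q_\alpha}{(nh_n^d)^{1+\alpha/d}},
\qquad
Q_\alpha=\frac{S_0}{(2\pi)^d}\int|\cF\kappa(k)|^2\,|F'(x_0)^{-T}k|^\alpha dk .
\]
\end{enumerate}
\end{thm}

The formula in part 1 is McKay's, see \cite[Corollary~1]{GineSang}. For
stationary processes, variance scaling as in part 3 is well known, see for
example \cite{MBL24}. Part 2 shows that at almost every point the pair
correlation function need not even exist.

\begin{cor}\label{C:known}
In the setting of Theorem~\ref{T:known}.3, suppose that $B\neq0$. The leading
terms of $\mse\tilde\lambda(x_0)$ are minimised by
\[
h_n^*(x_0)=\left(\frac{(d+\alpha)\lambda(x_0)Q_\alpha}{8B^2}
\right)^{1/(d+\alpha+8)}n^{-\frac{d+\alpha}{d(d+\alpha+8)}},
\]
and the resulting mean squared error is of order $h_n^*(x_0)^8$. In the
setting of Theorem~\ref{T:known}.2, under (\ref{e:cond}), the same is true
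with $\alpha=0$ and $Q$ in place of $Q_\alpha$.
\end{cor}

For a transformed Ginibre process, the optimal bandwidth is of order
$n^{-1/6}$ and the mean squared error of order $n^{-4/3}$. The bandwidth
$n^{-1/10}$ suggested by superposition yields only $n^{-4/5}$. A selector must
therefore respond to the interaction.

\section{Data-driven infill asymptotics}
\label{S:data}

Fix $s>0$ and $L\geq1$, and let $\ell$ be the largest integer strictly below
$s$. The class $\Lambda(s,L)$ consists of the functions $\lambda\geq1/L$ on
$W$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$,
those of order $\ell$ being H\"older continuous with index $s-\ell$ and
constant $L$.

Let $W_0\subset W$ be compact and take $0<r\leq1$ such that
$b(x,2r)\subset W$ for all $x\in W_0$. Errors are measured in the norm
$\|\cdot\|_\mu$ of $L^2(\mu)$ for a probability measure $\mu$ on $W_0$. A
point mass gives the pointwise error, and the uniform distribution gives the
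integrated error.

In the absence of a model, we need a measure of fluctuation that is defined
for every pattern. Fix an integer $m\geq2$ with $m>d/2$. Write $\|f\|_m$ for
the largest supremum norm of the partial derivatives of $f$ of orders
$0,\dots,m$. A {\em test function} is an $f\in C^m(\oR^d)$ that vanishes
outside $b(0,1)$ and has $\|f\|_m\leq1$. Put
\[
\xi_{x,t}(f)=\frac1{nt^d}\sum_{y\in Y_n}f\left(\frac{y-x}t\right)
-\int f(u)\lambda(x+tu)\,du
\]
and let $N(x,t)$ be the supremum of $|\xi_{x,t}(f)|$ over all test functions.
The {\em discrepancy} and its moments are
\[
D(h)=\sup_{h\leq t\leq r}\|N(\cdot,t)\|_\mu,\qquad
\sigma_p(h)=\left(\EE D(h)^p\right)^{1/p},\qquad 0<h\leq r,\quad p\geq1 .
\]
Thus $\sigma_p(h)$ is the size of the stochastic error of smooth kernel
estimators with bandwidth at least $h$. Lemma~\ref{L:disc} below bounds
$\sigma_2$ in terms of variances of such estimators.

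Next we define the weights. Put $J=\max(0,\lceil s/2\rceil-2)$. For a positive
function $P$, let $w_0[P]=1/P$ and, recursively,
\begin{equation}\label{e:rec}
w_i[P]=-\frac1{a_1P}\sum_{k=2}^{i+1}a_k\,\Delta^{k-1}\Bigg(P
\sum_{i_1+\cdots+i_k=i+1-k}w_{i_1}[P]\cdots w_{i_k}[P]\Bigg),
\end{equation}
the inner sum being over non-negative integers. On the line, $w_1$ is the
correction found in \cite{JMH94}. Take $\gamma>m$. Let $K\in C^{m+2J}(\oR^d)$
vanish outside $b(0,1)$, integrate to one and have vanishing moments of orders
$1,\dots,2J+1$. Define
\[
\hat\lambda_h(z)=\frac1{nh^d}\sum_{y\in Y_n}K\left(\frac{z-y}h\right),\qquad
\hat w_h=\Pi\Bigg(\sum_{i=0}^Jh^{2i}w_i[\hat\lambda_h]\Bigg),\qquad
\tilde\lambda_h=\tilde\lambda(\,\cdot\,;h,\hat w_h).
\]
Here $\Pi$ is the projection onto $I=[1/(2L),2L]$, and $\hat w_h=2L$ wherever
$\hat\lambda_h\leq0$. For $s\leq4$ one may take $K=\kappa$. Then
$\tilde\lambda_h$ is simply the clipped Abramson estimator with the ordinary
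kernel estimator as pilot. The same points are used in both steps.

Put $\rho=1+\sqrt{2L}$ and $\bar h=r/\rho$. In Proposition~\ref{P:fixed},
Theorems~\ref{T:main} and~\ref{T:lower} and their proofs, constants depend
only on $d,s,L,r,m,\gamma$ and $K$. The results of this section are proved in
Section~\ref{S:proofs-data}.

\begin{prop}\label{P:fixed}
There is a $C_0\geq1$ such that, for every $n$, every finite pattern $Y_n$ and
all $\lambda\in\Lambda(s,L)$, $x\in W_0$ and $0<h\leq\bar h$,
\[
|\tilde\lambda_h(x)-\lambda(x)|\leq C_0\{h^s+N(x,\rho h)\}.
\]
\end{prop}

The bandwidth is now halved until the estimate moves by more than bias can
explain. Given a threshold $\tau$, let $\hat h$ be the first $h$ in the
sequence $\bar h,\bar h/2,\bar h/4,\dots$ for which
\begin{equation}\label{e:rule}
\|\tilde\lambda_{h/2}-\tilde\lambda_h\|_\mu>\tau h^s,
\end{equation}
and let $\hat h=\bar h$ if there is none. This is Lepski's comparison
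principle \cite{Leps90} with the roles of bias and noise exchanged. Relying on
a smoothness bound instead of a noise level is also the idea behind Ivanov's
quasi-solutions of inverse problems \cite{Ivan62}.

\begin{thm}\label{T:main}
There is a constant $C$ such that, for all $\tau\geq4C_0$, every $n$, every
finite pattern $Y_n$ and all $\lambda\in\Lambda(s,L)$,
\[
\|\tilde\lambda_{\hat h}-\lambda\|_\mu\leq
C\inf_{0<h\leq r}\{\tau h^s+D(h)\}.
\]
Consequently, for every point process with intensity function $n\lambda$ and
every $p\geq1$,
\[
{\cal R}_p:=\left(\EE\|\tilde\lambda_{\hat h}-\lambda\|_\mu^p\right)^{1/p}
\leq C\inf_{0<h\leq r}\{\tau h^s+\sigma_p(h)\}.
\]
\end{thm}

In the following cases the estimator is not told which model applies, nor the
value of $p$ or $\alpha$.

\begin{cor}\label{C:rates}
Let $\lambda\in\Lambda(s,L)$ and fix $\tau\geq4C_0$.
\begin{enumerate}
\item If $Y_n$ has a pair correlation function $g_n$ with
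$\sup_u\int_W|g_n(u,v)-1|\,dv=O(1/n)$, then
${\cal R}_2=O(n^{-s/(2s+d)})$.
\item In the superposition model, suppose only that $\EE\Phi(W)^p<\infty$ for
some $1<p\leq2$, and put $q=1-1/p$. For almost every $x_0$, with
$W_0=\{x_0\}$, ${\cal R}_p=O(n^{-sq/(s+dq)})$.
\item In the transformation model, if $m>d/2+j$, then
\[
{\cal R}_2=O\left(n^{-\frac{s(d+\alpha)}{d(2s+d+\alpha)}}\right).
\]
\end{enumerate}
\end{cor}

For $s=4$, part 3 is the rate of Corollary~\ref{C:known}. Part 1 contains the
setting of \cite[Theorem~3]{Lies19}, with $W$ shrunk to a ball around $x_0$ if
necessary. It gives the mean squared error $O(n^{-8/(d+8)})$ from four
derivatives, and $O(n^{-10/(d+10)})$ from the five that are assumed there.

We turn to optimality. Put $m'=\min(m,s+1)$. Call $V:(0,r]\to(0,\infty)$
{\em admissible} if $V(h)$ is non-increasing and $h^{d+m'}V(h)$ is
non-decreasing.

\begin{thm}\label{T:lower}
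Let $W_0=\{x_0\}$, $p\geq1$, and let $V$ be admissible. Let $Y$ be any point
process with intensity function $n\lambda$, where
$\lambda\in\Lambda(s,L/2)$, and with $\sigma_p\leq V$. Then there is a point
process $Y^*$ with intensity function $n\lambda^*$, where
$\lambda^*\in\Lambda(s,L)$, whose discrepancy satisfies $\sigma_p^*\leq CV$,
such that every estimator $\vartheta$ obeys
\[
\max\left\{\EE|\vartheta(Y)-\lambda(x_0)|,\
\EE|\vartheta(Y^*)-\lambda^*(x_0)|\right\}
\geq c\min\Big\{1,\inf_{0<h\leq r}(h^s+V(h))\Big\}.
\]
The constants $c,C>0$ do not depend on $n$, $Y$ or $V$.
\end{thm}

Hence, when the infimum is at most one, it is the order of the minimax risk
over all processes with $\lambda\in\Lambda(s,L)$ and $\sigma_p\leq CV$. The
single estimator $\tilde\lambda_{\hat h}$ attains it for all such $V$ at once.
The bounds on $\sigma_p$ behind Corollary~\ref{C:rates} are admissible, in
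part 3 provided that $\alpha\leq d+2s+2$.

If $m\leq s+1$, then $\sigma_p$ itself is admissible whenever it is finite, by
Lemma~\ref{L:disc}. The two theorems then match {\em process by process}. For
Abramson's case $s=4$, such an $m$ is available in all dimensions $d\leq9$.

Theorem~\ref{T:lower} concerns unknown interaction, and $Y^*$ need not belong
to the same model as $Y$. For superpositions, the rate is also sharp within
the model.

\begin{prop}\label{P:heavy}
Let $W_0=\{x_0\}$, $L>1$, $1<p\leq2$, $q=1-1/p$, and let $M$ be large enough.
Consider the superposition model over all $\Phi$ with
$\lambda\in\Lambda(s,L)$ and $\EE\Phi(b(x_0,h))^p\leq Mh^d$ for $h\leq2r$. The
minimax $L^p$ risk at $x_0$ is of exact order $n^{-sq/(s+dq)}$.
\end{prop}

Finally, the estimator uses $s$ and $L$. Some input of this kind is
unavoidable, because of the ambiguity between clustering and heterogeneity
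noted by Bartlett \cite{Bart64}.

\begin{prop}\label{P:need}
Let $W_0=\{x_0\}$. Suppose that $\vartheta_n$ is consistent for $\lambda(x_0)$
whenever $Y_n$ is Poisson and $\lambda$ is positive and infinitely
differentiable on $\oR^d$. Then for each $\epsilon>0$ there are Cox processes
$Y_n$ with $\lambda\equiv1$ such that
\[
\liminf_{n\to\infty}\EE|\vartheta_n(Y_n)-1|\geq\frac12,\qquad
\limsup_{n\to\infty}\inf_{0<h\leq r}\{h^s+\sigma_2(h)\}\leq\epsilon .
\]
\end{prop}

\section{Proofs and technicalities}
\label{S:proofs}

\subsection{Auxiliary lemmas}

The first lemma is the expansion of \cite{JMH94,McKa93}, see also
\cite[Proposition~1]{GineSang}, in the uniform form that we need.

\begin{res}\label{L:exp}
Let $\gamma\geq0$. Let $P$ and $w$ be infinitely differentiable on
$b(x,r_0)$, with $0<w_-\leq w\leq w_+$. For each integer $M\geq1$, as $h\to0$,
\[
\int_{|u|^2\leq w_+}G(u,w(x+hu))P(x+hu)\,du=
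\sum_{k=0}^{M-1}a_kh^{2k}\Delta^k(Pw^k)(x)+O(h^{2M}).
\]
For fixed $r_0$ and $w_\pm$, this is uniform over families of $P$ and $w$
whose derivatives of each order are uniformly bounded.
\end{res}

\begin{proof}{Lemma~\ref{L:exp}}
Consider the map $u\mapsto z=u\,w(x+hu)^{-1/2}$ on $b(0,1+\sqrt{w_+})$. For
$h=0$ it is a dilation whose image contains $b(0,1)$ in its interior. For
small $|h|$ it is therefore a diffeomorphism onto a set containing $b(0,1)$,
and its inverse is smooth in $(z,h)$ with uniformly bounded derivatives. The
integral becomes $\int\kappa(z)H(z,h)\,dz$ for a smooth $H$ that does not
depend on $\kappa$. Taylor's theorem in $h$ gives an expansion with a uniform
remainder.

We claim that the coefficient of $h^i$ is
\[
\sum_{|\beta|=i}\frac1{\beta!}\left(\int z^\beta\kappa(z)\,dz\right)
\partial^\beta(Pw^{i/2})(x).
\]
Both the coefficient and this expression are continuous linear functionals of
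$\kappa\in L^1(b(0,1))$. So it suffices to treat smooth $\kappa$ supported in
the open unit ball. For these, differentiate under the original integral sign
and use $\int u^\beta G(u,v)\,du=v^{|\beta|/2}\int z^\beta\kappa(z)\,dz$.
Lastly, the Beta kernel is radial. Hence $\int(z\cdot y)^i\kappa(z)\,dz/i!$
vanishes for odd $i$ and equals $a_k|y|^{2k}$ for $i=2k$, which identifies the
differential operator as $a_k\Delta^k$.
\end{proof}

Fix a smooth $\chi$ that equals one on $b(0,1)$ and vanishes outside $b(0,2)$.
Put $\chi_k(u)=\chi(u)e^{{\rm i}k\cdot u}$ for $k\in\oZ^d$.

\begin{res}\label{L:disc}
The function $D(h)$ is non-increasing and $h^{d+m}D(h)$ is non-decreasing.
Moreover,
\begin{eqnarray}
D(h)&\leq&C\sum_{i\geq0:\ 2^{-i}r\geq h}\|N(\cdot,2^{-i}r)\|_\mu,
\label{e:dyadic}\\
N(x,t)^2&\leq&C\sum_{k\in\oZ^d}(1+|k|)^{-2m}|\xi_{x,t}(\chi_k)|^2 .
\label{e:fourier}
\end{eqnarray}
\end{res}

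\begin{proof}{Lemma~\ref{L:disc}}
For $a\geq1$ we have $\xi_{x,t}(f)=a^d\xi_{x,at}(f(a\,\cdot))$, so that
$N(x,t)\leq a^{d+m}N(x,at)$. Together with the definition of $D$, this yields
the monotonicity claims and (\ref{e:dyadic}).

The Fourier coefficients $f_k$ of a test function on $[-\pi,\pi]^d$ satisfy
$\sum(1+|k|)^{2m}|f_k|^2\leq C$ by Parseval's identity. Since $m>d/2$, the
series $f=\sum f_k\chi_k$ converges uniformly. Now (\ref{e:fourier}) follows
from the Cauchy--Schwarz inequality.
\end{proof}

\begin{res}\label{L:trans}
In the transformation model, let $x\in W_0$, $t\leq r$ and $R=n^{1/d}t$. Let
$f$ vanish outside $b(0,2)$ and be bounded and measurable if $j=0$, of class
$C^j$ otherwise. Define $\phi((F(y)-F(x))/t)=f((y-x)/t)$ for $y\in W$, and
$\phi=0$ elsewhere. Then
\[
\EE|\xi_{x,t}(f)|^2=(2\pi R)^{-d}\int|\cF\phi(k)|^2S(k/R)\,dk
\leq C\|f\|_j^2\,R^{-d}\max(1,R)^{-\alpha},
\]
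where $C$ does not depend on $n$, $x$, $t$ or $f$.
\end{res}

\begin{proof}{Lemma~\ref{L:trans}}
The variable $\xi_{x,t}(f)$ is $R^{-d}\sum_{z\in X}\phi((z-n^{1/d}F(x))/R)$
minus its mean, which gives the identity. We have
$S(k)\leq C\min(1,|k|^\alpha)$ if $\alpha\geq0$ and
$S(k)\leq C(1+|k|^\alpha)$ if $\alpha<0$. In either case
\begin{equation}\label{e:Sbound}
S(k/R)\leq C\max(1,R)^{-\alpha}(1+|k|^\alpha).
\end{equation}
Since $W_0+b(0,2r)$ is a compact subset of $W$, the function $\phi$ is
supported in a fixed ball and $\|\phi\|_j\leq C\|f\|_j$. For functions
supported in a fixed ball,
\begin{equation}\label{e:sob}
\int|\cF\phi(k)|^2(1+|k|^\alpha)\,dk\leq
C\sum_{|\beta|\leq j}\int|\partial^\beta\phi|^2 .
\end{equation}
Indeed, use $|\cF\phi|^2\leq C\int|\phi|^2$ and $\alpha>-d$ for $|k|\leq1$,
and Plancherel's identity and $\alpha\leq2j$ for $|k|>1$. The bound follows.
\end{proof}

\subsection{Proofs of theorems and corollaries: known weights}
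\label{S:proofs-known}

\begin{proof}{Theorem~\ref{T:known}}
Write $h=h_n$, $w=\lambda(x_0)/\lambda$ and $f_h(u)=G(u,w(x_0+hu))$, with
$f_h(u)=0$ if $x_0+hu\notin W$. The weight $w$ is bounded, bounded away from
zero and tends to one at $x_0$. Hence, for small $h$, the $f_h$ are uniformly
bounded, vanish outside $b(0,2)$ and exceed a positive constant on $b(0,1/2)$.
Moreover $f_h\to\kappa$ off the unit sphere.

For part 1, let $P$ be the fourth degree Taylor polynomial of $\lambda$ at
$x_0$. On $b(x_0,2h)$ we have $|P/\lambda-1|\leq\epsilon$ for some
$\epsilon=o(h^4)$, so $w$ lies between $w^\pm=(1\pm\epsilon)\lambda(x_0)/P$.
As $\kappa$ is radially non-increasing,
\[
(1-C\epsilon)G(u,w^-)P\leq G(u,w)\lambda\leq(1+C\epsilon)G(u,w^+)P
\]
for $|u|\leq2$, all functions being evaluated at $x_0+hu$. The middle term
integrates to $\EE\tilde\lambda(x_0)$. Apply Lemma~\ref{L:exp} with $M=3$ to
the outer terms. Since $Pw^\pm$ is constant and
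$\Delta^2(1/P)(x_0)=\Delta^2(1/\lambda)(x_0)$, both integrate to
$\lambda(x_0)+Bh^4+o(h^4)$.

For part 2, let $\nu$ be the second order factorial moment measure of $\Phi$.
Then
\begin{eqnarray*}
nh^d\,\var\tilde\lambda(x_0)&=&\int f_h(u)^2\lambda(x_0+hu)\,du+O(h^d)\\
&&+\ h^{-d}\int f_h\left(\frac{y-x_0}h\right)f_h\left(\frac{z-x_0}h\right)
\nu(dy,dz).
\end{eqnarray*}
The first integral tends to $\lambda(x_0)Q$. The second lies between
$c\,\nu(b(x_0,h/2)^2)$ and $C\nu(b(x_0,2h)^2)$, and the left hand side of
(\ref{e:cond}) is $\nu(b(x_0,h)^2)$. So (\ref{e:cond}) is sufficient. If it
fails along radii $t_i\to0$, let $h_n$ run through the values $2t_i$ so slowly
that $nh_n^d\to\infty$. This proves necessity.

Next, put $\nu_i(A)=\nu\{(y,z):y\in A,\ |y-z|\leq1/i\}$. A null set almost
surely contains no point of $\Phi$, so $\nu_i$ has a density $\varphi_i$.
These densities decrease in $i$. Their integrals tend to the $\nu$-measure of
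the diagonal, which is zero because $\Phi$ is simple. Thus $\varphi_i\to0$
almost everywhere. At a Lebesgue point $x_0$ of all the $\varphi_i$,
\[
\limsup_{h\to0}h^{-d}\nu(b(x_0,h)^2)\leq
\lim_{h\to0}h^{-d}\nu_i(b(x_0,h))=|b(0,1)|\,\varphi_i(x_0)
\]
for each $i$. Hence (\ref{e:cond}) holds almost everywhere.

If $g\in L^2$, the Cauchy--Schwarz inequality bounds $\nu(b(x_0,h)^2)$ by
$Ch^d(\int_{b(x_0,h)^2}g^2)^{1/2}=o(h^d)$. For sharpness, let
$A_i=b(x_0,2^{-i})\setminus b(x_0,2^{-i-1})$ for large $i$. Take independent
$Z_i\geq0$ with mean one and variance $2^{id}$. The Cox process driven by
$Z_i$ on $A_i$ and by one elsewhere has $\lambda\equiv1$, $g=1+2^{id}$ on
$A_i^2$ and $g=1$ elsewhere. So $g\in L^a$ for all $a<2$, but
$\nu(b(x_0,2^{-i})^2)\geq c\,2^{-id}$.

For part 3, apply Lemma~\ref{L:trans} to $f_h$ with $x=x_0$ and $t=h$. The
corresponding functions $\phi_h$ are supported in a fixed ball and converge to
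$\phi_0=\kappa(F'(x_0)^{-1}\cdot)$. The convergence is bounded and almost
everywhere if $j=0$, and in $C^j$ otherwise. By (\ref{e:Sbound}),
(\ref{e:sob}) and dominated convergence,
\[
R^{d+\alpha}\,\var\tilde\lambda(x_0)\to
\frac{S_0}{(2\pi)^d}\int|\cF\phi_0(k)|^2|k|^\alpha dk .
\]
Since $\cF\phi_0(k)=\lambda(x_0)\cF\kappa(F'(x_0)^Tk)$, the limit equals
$\lambda(x_0)Q_\alpha$.
\end{proof}

\begin{proof}{Corollary~\ref{C:known}}
The leading terms are
$B^2h^8+\lambda(x_0)Q_\alpha n^{-1-\alpha/d}h^{-d-\alpha}$. This is strictly
convex in $h$, and its derivative vanishes at $h_n^*(x_0)$. Note that
$h_n^*(x_0)\to0$ and $nh_n^*(x_0)^d\to\infty$.
\end{proof}

\subsection{Proofs of propositions and theorems: data-driven case}
\label{S:proofs-data}

\begin{proof}{Proposition~\ref{P:fixed}}
Let $P$ be the Taylor polynomial of degree $\ell$ of $\lambda$ at $x$, and put
$\epsilon=h^s+N(x,\rho h)$. Since $|\lambda-P|\leq Ch^s$ on $b(x,\rho h)$,
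every $f\in C^m(\oR^d)$ that vanishes outside $b(0,\rho)$ satisfies
\begin{equation}\label{e:basic}
\Bigg|\frac1{nh^d}\sum_{y\in Y_n}f\left(\frac{y-x}h\right)
-\int f(u)P(x+hu)\,du\Bigg|\leq C\|f\|_m\,\epsilon .
\end{equation}
For weights in $I$, only points in $E=b(x,(\rho-1)h)$ contribute to
(\ref{e:est}). Choosing a fixed $f\geq0$ that equals one on $b(0,\rho-1)$
gives
\begin{equation}\label{e:count}
Y_n(E)\leq Cnh^d(1+\epsilon).
\end{equation}
In particular $\tilde\lambda_h(x)\leq C(1+\epsilon)$, which proves the claim
when $h$ exceeds any fixed constant. We may therefore assume that $h$ is
small.

{\em Step 1: deterministic weights.}
Put $P_h(z)=\int K(u)P(z-hu)\,du$ and
\[
w=\sum_{i=0}^Jh^{2i}w_i[P_h],\qquad w^\circ=\sum_{i=0}^Jh^{2i}w_i[P].
\]
The Taylor coefficients of $P$ are bounded and $1/L\leq P(x)\leq L$. By the
moment conditions on $K$, the coefficients of $P_h-P$ are $O(h^{2J+2})$.
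Hence, on a ball of fixed radius around $x$, we have $P,P_h\geq1/(2L)$ and
$w\in I$. On this ball the derivatives of $w$ of each order are bounded and
those of $w-w^\circ$ are $O(h^{2J+2})$. Lemma~\ref{L:exp} with $M=J+2$ yields
\[
\int G(u,w(x+hu))P(x+hu)\,du=
P(x)+\sum_{k=1}^{J+1}a_kh^{2k}\Delta^k\{P(w^\circ)^k\}(x)+O(h^{2J+4}).
\]
For $0\leq i\leq J$, the coefficient of $h^{2i+2}$ in the sum is the Laplacian
of
\[
\sum_{k=1}^{i+1}a_k\Delta^{k-1}\Bigg(P\sum_{i_1+\cdots+i_k=i+1-k}
w_{i_1}[P]\cdots w_{i_k}[P]\Bigg).
\]
This function is the constant $a_1$ if $i=0$, and is zero by (\ref{e:rec}) if
$i\geq1$. As $2J+4\geq s$, the integral equals $\lambda(x)+O(h^s)$.

Because $\gamma>m$, the function $f(u)=G(u,w(x+hu))$, extended by zero outside
$b(0,\rho)$, has $\|f\|_m\leq C$. So (\ref{e:basic}) gives
\begin{equation}\label{e:step1}
\Bigg|\frac1{nh^d}\sum_{y\in Y_n\cap E}G\left(\frac{y-x}h,w(y)\right)
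-\lambda(x)\Bigg|\leq C\epsilon .
\end{equation}

{\em Step 2: estimated weights.}
For $z\in E$ and $|\beta|\leq2J$, apply (\ref{e:basic}) to
$f(u)=(\partial^\beta K)((z-x)/h-u)$ to obtain
\begin{equation}\label{e:pilot}
h^{|\beta|}\,|\partial^\beta\hat\lambda_h(z)-\partial^\beta P_h(z)|
\leq C\epsilon .
\end{equation}
By induction on $i$, $w_i[P]$ is a linear combination of products of an
integer power of $P$ and derivatives of $P$ whose orders add up to $2i$.
Therefore
\[
\sum_{i=0}^Jh^{2i}w_i[P]=
\Psi\left((h^{|\beta|}\partial^\beta P)_{|\beta|\leq2J}\right)
\]
for a function $\Psi$ that depends neither on $h$ nor on $P$, and is smooth on
the half space where the coordinate $\beta=0$ is positive. For $P_h$ and
$z\in E$, the argument of $\Psi$ lies in a fixed compact subset of that half
space. Also, $\Pi$ is $1$-Lipschitz and fixes $w(z)$. Thus (\ref{e:pilot})
implies $|\hat w_h-w|\leq C\epsilon$ on $E$ if $\epsilon$ is below a suitable
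constant. Both weights lie in $I$, so in all cases
\[
|\hat w_h-w|\leq C\min(1,\epsilon)\quad\mbox{on }E.
\]
The function $G(u,v)$ is Lipschitz in $v\in I$, uniformly in $u$. By
(\ref{e:count}), replacing $w$ by $\hat w_h$ in (\ref{e:step1}) changes the
left hand side by at most $C\min(1,\epsilon)(1+\epsilon)\leq2C\epsilon$.
\end{proof}

\begin{proof}{Theorem~\ref{T:main}}
Put $t_k=2^{-k}\bar h$ and $e_k=\|\tilde\lambda_{t_k}-\lambda\|_\mu$. By
Proposition~\ref{P:fixed}, $e_k\leq C_0\{t_k^s+D(t_k)\}$. Fix $k\geq0$. We
first show that
\begin{equation}\label{e:grid}
\|\tilde\lambda_{\hat h}-\lambda\|_\mu\leq C\{\tau t_k^s+D(t_k)\}.
\end{equation}
Suppose that (\ref{e:rule}) first holds at $h=t_i$. If $i\geq k$, it fails at
$t_k,\dots,t_{i-1}$, and summing the increments gives
$e_i\leq e_k+\tau t_k^s/(1-2^{-s})$. If $i<k$, then
\[
4C_0t_i^s\leq\tau t_i^s<e_i+e_{i+1}\leq2C_0\{t_i^s+D(t_k)\}.
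\]
Hence $t_i^s\leq D(t_k)$ and $e_i\leq2C_0D(t_k)$.

If (\ref{e:rule}) never holds, the $\tilde\lambda_{t_i}$ converge in
$L^2(\mu)$. At each point they tend to zero or to infinity, because the
pattern is finite, so the limit is zero. Summing the increments gives
$1/L\leq\|\lambda\|_\mu\leq e_k+\tau t_k^s/(1-2^{-s})$. Since
$e_0\leq C_0\{1+D(t_k)\}$, (\ref{e:grid}) holds in this case too.

Given $h\leq r$, choose the largest $t_k\leq h$. Then $h\leq\rho t_k$, and
$D(t_k)\leq\rho^{d+m}D(h)$ by Lemma~\ref{L:disc}. This proves the first claim.
The second follows from Minkowski's inequality.
\end{proof}

\begin{proof}{Corollary~\ref{C:rates}}
In part 1, any bounded $f$ that vanishes outside $b(0,2)$ satisfies
\begin{equation}\label{e:pcf}
\EE|\xi_{x,t}(f)|^2\leq C\|f\|_0^2\left\{\frac1{nt^d}
+\frac1{t^{2d}}\int_{b(x,2t)^2}|g_n-1|\right\}.
\end{equation}
The expression in braces is at most $C/(nt^d)$. Insert this in
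(\ref{e:fourier}) and sum the geometric series in (\ref{e:dyadic}) to get
$\sigma_2(h)\leq C(nh^d)^{-1/2}$. Now take $h=n^{-1/(2s+d)}$ in
Theorem~\ref{T:main}.

In part 2, $A\mapsto\EE[\Phi(A)\Phi(W)^{p-1}]$ is a finite measure that
dominates $\EE\Phi(A)^p$. By the differentiation theorem for measures, for
almost every $x_0$ there is an $M$ such that
\begin{equation}\label{e:pmom}
\EE\Phi(b(x_0,h))^p\leq Mh^d,\qquad h\leq2r .
\end{equation}
For the $i$th copy $\Phi_i$, regard
$Z_i=(\sum_{y\in\Phi_i}\chi_k((y-x_0)/t))_k$ as an element of the Hilbert
space of sequences with weights $(1+|k|)^{-2m}$. Then
$\|Z_i\|\leq C\Phi_i(b(x_0,2t))$. Symmetrisation with independent random
signs, followed by Jensen's inequality for the signs, gives
\[
\EE\Big\|\sum_{i=1}^n(Z_i-\EE Z_i)\Big\|^p\leq
2^p\,\EE\Big(\sum_{i=1}^n\|Z_i\|^2\Big)^{p/2}\leq
2^pn\,\EE\|Z_1\|^p\leq Cnt^d .
\]
By (\ref{e:fourier}), $\EE N(x_0,t)^p\leq C(nt^d)^{1-p}$, and so
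$\sigma_p(h)\leq C(nh^d)^{-q}$. Take $h=n^{-q/(s+dq)}$.

In part 3, $\|\chi_k\|_j\leq C(1+|k|)^j$ and $2m-2j>d$. Lemmas~\ref{L:disc}
and~\ref{L:trans} therefore give
$\sigma_2(h)\leq CR^{-d/2}\max(1,R)^{-\alpha/2}$ with $R=n^{1/d}h$. Take
$h=n^{-(d+\alpha)/(d(2s+d+\alpha))}$, for which $R\geq1$.
\end{proof}

\begin{proof}{Theorem~\ref{T:lower}}
We use Le Cam's two-point method \cite[Chapter~2]{Tsyb09}, with an alternative
that moves the points of $Y$. Assume that $x_0=0$ and drop it from the
notation $\xi$ and $N$. An admissible $V$ is continuous. Let $t$ be the
largest $h\in(0,r]$ with $h^s\leq V(h)$. Either $t=r$ or $t^s=V(t)$, so it
suffices to prove the lower bound $ct^s$.

{\em Step 1: the alternative.}
Fix a smooth $\psi$ supported in $b(0,1/2)$, with $\psi(0)=0$ and
$\partial_1\psi(0)=1$, that is orthogonal to all polynomials of degree at most
$m+\ell$. Such a function exists because the moments can be adjusted away from
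the origin. For a small constant $\eta>0$, put
\[
\delta=\eta t^s,\qquad T_1(u)=u+\delta\,(\psi(u),0,\dots,0),\qquad
T(y)=tT_1(y/t).
\]
Then $T$ is a diffeomorphism that fixes the origin and every point outside
$b(0,t/2)$, and $|T(y)|\geq|y|/2$. With $U=T^{-1}$, the process $T(Y)$ has
intensity function $n\lambda_T$, where $\lambda_T=(\lambda\circ U)\det U'$.
Let $Y^*$ equal $Y$ or $T(Y)$ according to an independent fair coin. Then
$\lambda^*=(\lambda+\lambda_T)/2$.

The derivatives of $T_1^{-1}-{\rm id}$ of each order are $O(\delta)$. Hence
those of $U-{\rm id}$ of order $i$ are $O(\eta t^{s+1-i})$. For
$1\leq i\leq\ell+1$, their supremum norms and their H\"older constants of
index $s-\ell$ are therefore $O(\eta)$. For $|\beta|\leq\ell$, the difference
$\partial^\beta\lambda_T-(\partial^\beta\lambda)\circ U$ is a finite sum of
products of a function $(\partial^{\beta'}\lambda)\circ U$,
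$|\beta'|\leq\ell$, with one or more of these derivatives. Its supremum norm
and H\"older constant are thus $O(\eta)$ as well. Since $U$ has Lipschitz
constant $1+O(\eta)$ and $\lambda\in\Lambda(s,L/2)$, we can fix $\eta$ so that
$\lambda_T$, and hence $\lambda^*$, lies in $\Lambda(s,L)$. Furthermore,
\begin{equation}\label{e:shift}
|\lambda_T-\lambda|\leq Ct^s,\qquad\lambda_T(0)=\lambda(0)/(1+\delta).
\end{equation}

{\em Step 2: the discrepancy of $Y^*$.}
For a test function $f$ and $h\leq r$, put $f^T(u)=f(T(hu)/h)$ and
$\zeta=\int f(u)(\lambda_T-\lambda)(hu)\,du$. Depending on the coin,
\[
\xi_h^*(f)=\xi_h(f)-\zeta/2\qquad\mbox{or}\qquad
\xi_h^*(f)=\xi_h(f^T)+\zeta/2 .
\]
If $h<t$, then $\|f^T\|_m\leq C$ and $f^T$ vanishes outside
$b(0,\min(2,t/h))$. By (\ref{e:shift}), $|\zeta|\leq Ct^s$. Hence
$N^*(h)\leq C\{D(h)+t^s\}$.

If $h\geq t$, put $\theta=t/h$ and $f_\theta(u)=f(\theta T_1(u))-f(\theta u)$.
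This function is supported in $b(0,1/2)$, and a change of variables shows that
\[
\xi_h(f^T)-\xi_h(f)=\theta^d\xi_t(f_\theta),\qquad
\zeta=\theta^d\int f_\theta(u)\lambda(tu)\,du .
\]
For $|\beta|\leq m$, the chain rule gives
\[
\partial^\beta f_\theta(u)=\theta^{|\beta|}\left\{
(\partial^\beta f)(\theta T_1(u))-(\partial^\beta f)(\theta u)\right\}
+O(\theta\delta).
\]
The term in braces is $O(\theta\delta)$ if $|\beta|<m$ and is at most two in
absolute value if $|\beta|=m$. As $t\leq\theta\leq1$, we conclude that
$\|f_\theta\|_m\leq C(\theta t^s+\theta^m)\leq C\theta^{m'}$.

Next, since $m\geq2$,
$f_\theta(u)=\theta\delta\,\psi(u)(\partial_1f)(\theta u)+O(\theta^2\delta^2)$.
On the unit ball, $(\partial_1f)(\theta u)\lambda(tu)$ differs from a
polynomial of degree at most $m+\ell$ by $O(\theta^{m-1}+t^s)$. The
orthogonality of $\psi$ yields
\[
|\zeta|\leq C\theta^d\delta\,(\theta^m+\theta t^s+\theta^2\delta)
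\leq C\theta^{d+m'}t^s .
\]
Thus $N^*(h)\leq N(h)+C\theta^{d+m'}\{N(t)+t^s\}$. Combining the two ranges of
$h$,
\[
D^*(h)\leq CD(h)+C\min(1,t/h)^{d+m'}\{D(t)+t^s\}.
\]
Take $L^p$ norms. Since $t^s\leq V(t)$ and, by admissibility,
$\min(1,t/h)^{d+m'}V(t)\leq V(h)$, we obtain $\sigma_p^*\leq CV$.

{\em Step 3: the risk.}
The coin is independent of $Y$, so
\begin{eqnarray*}
\lefteqn{\EE|\vartheta(Y)-\lambda(0)|+2\,\EE|\vartheta(Y^*)-\lambda^*(0)|}\\
&\geq&\EE\left[|\vartheta(Y)-\lambda(0)|+|\vartheta(Y)-\lambda^*(0)|\right]
\ \geq\ |\lambda(0)-\lambda^*(0)|.
\end{eqnarray*}
By (\ref{e:shift}), the right hand side is at least $ct^s$.
\end{proof}

\begin{proof}{Proposition~\ref{P:heavy}}
The proof of Corollary~\ref{C:rates}.2 uses only (\ref{e:pmom}), which gives
the upper bound. For the lower bound, put $t=n^{-q/(s+dq)}$ and let $\Phi$ be
a Poisson process of unit rate. Let $\psi\geq0$ be smooth and supported in
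$b(0,1)$, with $\psi(0)>0$. Form $\Phi^*$ by adding to $\Phi$, with
probability $1/(2n)$, an independent Poisson process with intensity function
$2nt^s\psi((\cdot-x_0)/t)$. Then $\lambda^*=1+t^s\psi((\cdot-x_0)/t)$, which
lies in $\Lambda(s,L)$ once $\psi$ is multiplied by a small constant.

A Poisson variable with mean $a$ has $p$th moment at most $2(a+a^p)$. With
$h'=\min(h,t)$, it follows that
\[
\EE\Phi^*(b(x_0,h))^p\leq Ch^d+\frac Cn\left(nt^s(h')^d\right)^p
\leq Ch^d\left\{1+t^{sp}(nt^d)^{p-1}\right\}=2Ch^d .
\]
So both processes are in the class if $M$ is large. With probability at least
$1/2$, none of the $n$ copies receives an addition. Step 3 of the previous
proof now gives the lower bound $ct^s$.
\end{proof}

\begin{proof}{Proposition~\ref{P:need}}
Let $\psi$ be smooth and supported in $b(0,1)$, with
$0\leq\psi\leq\psi(0)=1/2$. Fix $t\leq r^2$ and put
$\psi_t=\psi((\cdot-x_0)/t)$. Given a fair random sign, let $Y_n$ be Poisson
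with intensity function $n(1\pm\psi_t)$. Then $\lambda\equiv1$ and
$g_n(u,v)=1+\psi_t(u)\psi_t(v)$. Conditionally on the sign,
$\vartheta_n(Y_n)$ tends to $1\pm1/2$ in probability, which proves the first
claim. By (\ref{e:pcf}) and Lemma~\ref{L:disc},
$\sigma_2(h)\leq C\{(nh^d)^{-1/2}+(t/h)^d\}$ with $C$ independent of $t$. Take
$h=\sqrt t$ and choose $t$ small.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Abra82}
I.S. Abramson. On bandwidth variation in kernel estimates -- a square root
law. {\em Ann. Statist.}, 10:1217--1223, 1982.

\bibitem{Bart64}
M.S. Bartlett. The spectral analysis of two-dimensional point processes.
{\em Biometrika}, 51:299--311, 1964.

\bibitem{CronLies18}
O. Cronie and M.N.M. van Lieshout. A non-model-based approach to bandwidth
selection for kernel estimators of spatial intensity functions.
{\em Biometrika}, 105:455--462, 2018.

\bibitem{Digg85}
P.J. Diggle. A kernel method for smoothing point process data.
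{\em Appl. Statist.}, 34:138--147, 1985.

\bibitem{GineSang}
E. Gin\'e and H. Sang. On the estimation of smooth densities by strict
probability densities at optimal rates in sup-norm. arXiv:1006.0971, 2010.

\bibitem{HallMarr88}
P. Hall and J.S. Marron. Variable window width kernel estimates of probability
densities. {\em Probab. Theory Related Fields}, 80:37--49, 1988.

\bibitem{Ivan62}
V.K. Ivanov. On linear problems which are not well-posed.
{\em Dokl. Akad. Nauk SSSR}, 145:270--272, 1962.

\bibitem{JensNiel00}
E.B.V. Jensen and L.S. Nielsen. Inhomogeneous Markov point processes by
transformation. {\em Bernoulli}, 6:761--782, 2000.

\bibitem{JMH94}
M.C. Jones, I.J. McKay and T.-C. Hu. Variable location and scale kernel
density estimation. {\em Ann. Inst. Statist. Math.}, 46:521--535, 1994.

\bibitem{Leps90}
O.V. Lepski. On a problem of adaptive estimation in Gaussian white noise.
{\em Theory Probab. Appl.}, 35:454--466, 1990.

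\bibitem{Lies19}
M.N.M. van Lieshout. Infill asymptotics and bandwidth selection for kernel
estimators of spatial intensity functions. arXiv:1904.05095, 2019.

\bibitem{Lies21}
M.N.M. van Lieshout. Infill asymptotics for adaptive kernel estimators of
spatial intensity. {\em Aust. N. Z. J. Stat.}, 63:159--181, 2021.

\bibitem{Lies24}
M.N.M. van Lieshout. Non-parametric adaptive bandwidth selection for kernel
estimators of spatial intensity functions. {\em Ann. Inst. Statist. Math.},
2024. doi:10.1007/s10463-023-00890-6.

\bibitem{MBL24}
G. Mastrilli, B. B{\l}aszczyszyn and F. Lavancier. Estimating the
hyperuniformity exponent of point processes. Preprint, 2024.

\bibitem{McKa93}
I.J. McKay. A note on bias reduction in variable-kernel density estimates.
{\em Canad. J. Statist.}, 21:367--375, 1993.

\bibitem{TorqStil03}
S. Torquato and F.H. Stillinger. Local density fluctuations, hyperuniformity,
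and order metrics. {\em Phys. Rev. E}, 68:041113, 2003.

\bibitem{Tsyb09}
A.B. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
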